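# Solvable Capacity Functions: Enumeration and Density

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of Stable Fixtures, the non-bipartite many-to-many stable matching problem, may have no stable matching. For complete lists, the smallest total capacity modification that repairs it was recently shown to equal the number of odd cycles of the instance, which can be linear in the number $n$ of agents. We fix the (strict) preferences and ask how this number is distributed over the capacity functions.

When each capacity ranges from 1 to the length of the agent's list, we give an exact answer. The odd cycles are distributed as the odd preference rings that appear when every agent points to a uniformly random acceptable partner. This yields a formula for the number of solvable capacity functions, and a separate bijection counts their stable matchings. For every profile of complete lists, more than three quarters of these capacity functions are solvable. If the complete lists are uniformly random too, the probability of solvability tends to $\sqrt{\mathrm e/3}\approx0.952$. Finally, we consider arbitrary preferences and independent capacities that are smooth at scale $\sigma\ge2$, such as discrete Laplace perturbations of given capacities. The expected number of odd cycles is then $O(n\log\sigma/\sigma)$, which is optimal up to the logarithm for $3\le\sigma\le n$.

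## 1 Introduction

Many centralised markets pair up agents who hold preferences over one another. They usually aim for a *stable* outcome, in which no two agents would rather form a new partnership together. In two-sided markets such an outcome always exists [6]. The Stable Fixtures problem (SF) [11] drops the two-sided structure and lets each agent have several partners, up to a capacity. An SF instance may be *unsolvable*, meaning that it has no stable matching.

One remedy is *near-feasibility*: change the capacities slightly so that the instance becomes solvable [14, 5, 8]. Glitzner [7] recently determined what this costs for complete lists. Both the minimal aggregate capacity modification and the minimum number of *blocking entries* (incentives to add a match, or to drop one that exceeds a capacity) equal one invariant, the number of odd cycles of the instance. In the worst case this is $\lfloor n/3\rfloor$.

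The solvable capacity functions of a preference profile therefore form a subset of a grid whose distance function is known. The *size* of this subset does not appear to have been studied. Can the preferences make almost every capacity function unsolvable? How far from solvability is a typical one? Unit capacities suggest a pessimistic answer, since random instances with a large even number of agents are then almost always unsolvable [3]. We show that the distribution over the whole grid can be determined exactly, and that for complete lists it is concentrated near zero whatever the preferences are.

### 1.1 Contributions and Structure

Preferences are strict throughout. In the first three results, each capacity ranges from 1 to the length of the agent's list.

1. For any profile, we determine how many capacity functions produce each set of odd cycles (Theorem 3.6), and how many stable matchings all capacity functions admit in total (Theorem 3.8).
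2. For any profile of complete lists, more than $3/4$ of the capacity functions are solvable, and the average minimal modification is below $1/4$ (Theorem 4.1). The constant $3/4$ cannot be raised to $5/6$ (Proposition 4.2).
3. For uniformly random complete lists and capacities, the minimal modification has a Poisson limit, and the probability of solvability tends to $\sqrt{\mathrm e/3}$ (Theorem 4.3).
4. For any profile and independent $\sigma$-smooth capacities, which may be centred anywhere, the expected number of odd cycles is $O(n\log\sigma/\sigma)$. For $3\le\sigma\le n$ it can be $\Omega(n/\sigma)$ (Theorem 5.1).

Section 2 gives the model and related work. Section 3 proves the counting formulas, Section 4 derives the density results from them, and Section 5 treats smooth capacities. Section 6 discusses limitations and open problems.

## 2 Background

**Definition 2.1 (SF Instance).** A *profile* consists of a simple graph on a set $A$ of $n$ agents and, for each $v\in A$, a strict ranking $\succ_v$ of its $d_v\ge1$ neighbours. The lists are *complete* if the graph is complete. An *instance* is a profile together with a *capacity function* $c$, which gives each agent a positive integer $c_v$.

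We also use $\succ_v$ to compare the edges at $v$.

**Definition 2.2 (Stable Matching).** A *matching* $M$ is a set of edges in which each $v$ has at most $c_v$ partners. An agent with exactly $c_v$ partners is *full*. An edge outside $M$ is *blocking* if each of its ends either is not full or prefers it to its worst edge in $M$. A matching without blocking edges is *stable*.

With the profile fixed, we call $c$ *solvable* if it admits a stable matching. A capacity above $d_v$ has the same effect as $d_v$, so the natural grid is
$$\mathcal C=\prod_{v\in A}\{1,\dots,d_v\}.$$
For complete lists, these are exactly the capacity functions that an instance may have in [7, 8].

**Definition 2.3 (Ring).** A *ring* is a directed cycle of the graph, on at least three distinct agents, in which every agent strictly prefers its successor to its predecessor. It is *odd* or *even* according to its length. A *packing* $\mathcal R$ is a possibly empty set of pairwise disjoint rings, and $V(\mathcal R)$ is the set of their agents. A packing is *odd* if all its rings are odd.

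**Definition 2.4 (Choice Map).** A *choice map* $\varphi$ sends each agent to one of its neighbours. We write $\mathcal O(\varphi)$ and $\mathcal E(\varphi)$ for the sets of cycles of $\varphi$ that are odd rings and even rings, respectively.

There are $|\mathcal C|$ choice maps. Neither rings nor choice maps involve capacities.

### 2.1 Motivating Example

In the *circular* profile, agent $a_i$ ranks $a_{i+1},a_{i+2},\dots,a_{i-1}$ in this order, with indices modulo $n$. For $n=4$ the lists are as follows.

| agent | preferences |
|---|---|
| $a_1$ | $a_2\ a_3\ a_4$ |
| $a_2$ | $a_3\ a_4\ a_1$ |
| $a_3$ | $a_4\ a_1\ a_2$ |
| $a_4$ | $a_1\ a_2\ a_3$ |

This profile has four rings of length 3 and one of length 4. The ring $(a_1\,a_2\,a_3)$ obstructs stability exactly for the capacity functions $(1,2,1,1)$, $(1,2,2,2)$ and $(1,2,2,3)$, one for each capacity of $a_4$. Their cyclic shifts are the 12 unsolvable functions among the 81 in $\mathcal C$. Exactly 12 of the 81 choice maps contain an odd ring, too. We will show that these two counts agree for every profile.

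### 2.2 Related Work

Tan [20] characterised solvability for unit capacities through the odd cycles of a stable partition. Fleiner, and Glitzner and Manlove, extended this to SF (see [8]), and Karzanov [12] treats integer choice functions. Chung [4] showed that the absence of odd rings suffices for solvability with unit capacities. Our starting point is the interpretation of the number of odd cycles as a distance [7]. Sanità and Verberk [16] study a related capacity reduction problem for weighted matching games. These works consider one initial capacity function at a time.

Earlier probabilistic work fixes the capacities and randomises the preferences. For unit capacities and even $n$, Pittel [15] showed that the expected number of stable matchings tends to $\mathrm e^{1/2}$, and Chin and Michelen [3] showed that the probability of solvability is eventually at most $n^{-1/17}$. Mertens [13] evaluated this probability for small $n$ by inclusion–exclusion over cycle types. Larger capacities are studied experimentally in [7, 8]. We know of no earlier count of solvable capacity functions or bound on their density.

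Our formula has the shape of the extremal case of Shearer's bound [17], in which any two bad events are either disjoint or independent (see also [9]). Section 5 is a smoothed analysis in the sense of Spielman and Teng [18]. It uses uniqueness under generic capacities, an idea due to Baïou and Balinski [1] in the bipartite case. Graphs whose components have at most one cycle, of odd length, play a similar role in Stanley's enumeration of degree sequences [19].

## 3 Counting Capacity Functions

### 3.1 Preliminary and Known Results

It is convenient to work with fractional matchings. For auxiliary instances we allow positive real capacities and empty lists.

**Definition 3.1 (Stable Fractional Matching).** A *fractional matching* $x$ gives each edge a value in $[0,1]$ so that every *load* $x(v)=\sum_{e\ni v}x_e$ is at most $c_v$. Agent $v$ is *saturated* if $x(v)=c_v$. An edge $e\ni v$ is *dominated at* $v$ if $v$ is saturated and $e'\succeq_v e$ for every $e'\ni v$ with $x_{e'}>0$. We call $x$ *stable* if every edge of value below 1 is dominated at one of its ends. A *half-matching* has all values in $\{0,\frac12,1\}$.

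**Theorem 3.2 (Known results).**

1. A stable fractional matching exists for all positive real capacities (a consequence of Scarf's Lemma; see [2]).
2. For integer capacities $c$, a stable half-matching exists. All stable half-matchings have the same odd cycles of edges of value $\frac12$, and $c$ is solvable if and only if there are none (see [8], in particular Fleiner's results stated there as Theorems 2.8 and 2.9).
3. For complete lists, the number of these cycles equals the minimum of $\sum_v|c'_v-c_v|$ over solvable $c'$, where zero capacities are allowed in $c'$. It also equals the minimum number of blocking entries when capacities may be exceeded [7].

We denote the set of these *odd cycles* by $\mathcal O(c)$ and put $f(c)=|\mathcal O(c)|$. They are the cycles of odd length at least 3 in any generalised stable partition, written $\mathcal O_I^{\ge3}$ in [7]. Part 3 serves only to interpret $f$, and none of our proofs uses it.

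The next two lemmas adapt standard arguments [10, 20]. We prove them in the form we need.

**Lemma 3.3.** In a stable half-matching for integer capacities, the edges of value $\frac12$ form disjoint rings. Every agent on such a ring is saturated, and its worst positive edge leads to its predecessor.

*Proof.* Suppose that there are $m$ edges of value $\frac12$ and that they meet $k$ saturated agents. Assign each of these edges to an end at which it is dominated. It is that agent's worst positive edge, so $m\le k$. By integrality, each of the $k$ agents meets at least two of the edges. Counting ends gives $m=k$, shows that each of these agents meets exactly two, and shows that no other agent meets any. The edges thus form disjoint cycles, and the assignment is a bijection, which orients each cycle as claimed. ∎

**Lemma 3.4.** Let $x$ and $y$ be stable fractional matchings for the same capacities. Then every agent has the same load in both, and there are disjoint sets $X,Y$ of saturated agents with the following properties.

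(a) Every edge on which $x$ and $y$ differ joins $X$ to $Y$. In particular, $x$ and $y$ agree at every unsaturated agent.

(b) Let $e=\{v,u\}$ have $0<x_e<1$, and suppose that $e$ is not dominated at $u$ in $x$. If $v$ lies in one of $X,Y$, then $u$ lies in the other.

*Proof.* Let $X$ be the set of agents at which some edge $e$ with $x_e<y_e$ is dominated in $x$, and define $Y$ symmetrically. If $v$ belonged to $X$ through $e$ and to $Y$ through $e'$, then $x_{e'}>0$ and $y_e>0$ would give $e'\succeq_v e\succeq_v e'$, although $e\ne e'$. So $X$ and $Y$ are disjoint.

An edge with $x_e>y_e$ has an end in $Y$, and hence at most one end in $X$. An edge with $x_e<y_e$ has an end in $X$. Also $x(v)=c_v\ge y(v)$ for $v\in X$. Therefore
$$\sum_e(x_e-y_e)^+\ge\sum_{v\in X}\sum_{e\ni v}(x_e-y_e)^+\ge\sum_{v\in X}\sum_{e\ni v}(y_e-x_e)^+\ge\sum_e(y_e-x_e)^+ .$$
The symmetric chain holds for $Y$, so all these inequalities are equalities. This proves (a) and the statement about loads.

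For (b), we may assume by (a) that $y_e=x_e$. In $x$, the edge $e$ is dominated at $v$, so it is the worst positive edge there. If $v$ belonged to $Y$ through $e'$, then $e'\succeq_v e\succeq_v e'$ with $e'\neq e$, which is impossible. So $v$ belongs to $X$, through an edge $e'\prec_v e$ with $y_{e'}>0$.

In $y$, the edge $e$ must therefore be dominated at $u$. Thus $u$ is saturated in both matchings. Since $e$ is not dominated at $u$ in $x$, some edge $e''\prec_u e$ has $x_{e''}>0=y_{e''}$. By (a), $u\in X\cup Y$. If $u\in X$, then $u$ would have an edge that is positive in $y$ and no better than $e''$, contradicting the domination of $e$. Hence $u\in Y$. ∎

### 3.2 The Distribution of Odd Cycles

The key observation is that, whatever the other capacities are, the agents of an odd ring can turn it into an odd cycle in exactly one way.

**Lemma 3.5.** Let $\mathcal R$ be an odd packing and let $S=V(\mathcal R)$. Every assignment of positive integer capacities to $A\setminus S$ extends to exactly one capacity function $c$ with $\mathcal R\subseteq\mathcal O(c)$. For $v\in S$, the value $c_v$ is at most the number of agents that $v$ prefers to its predecessor.

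*Proof.* Write $v^-$ for the predecessor of $v\in S$. Build an instance $J$ as follows. Delete all edges inside $S$, and delete every edge $\{v,u\}$ with $v\in S$ and $u\prec_v v^-$. Give each agent in $S$ capacity $n$, and keep the given capacities elsewhere.

Agents in $S$ are never saturated in $J$. By Lemmas 3.3 and 3.4(a), their edges have integer values, which are the same in all stable half-matchings of $J$. Take such a half-matching and extend it to a vector $x$ on the original graph by these rules:

- edges of the rings get value $\frac12$;
- edges $\{u,v\}\subseteq S$ with $u\succ_v v^-$ and $v\succ_u u^-$ get value 1;
- all other deleted edges get value 0.

For $v\in S$, put $c_v=x(v)$. This is a positive integer satisfying the stated bound. Now $v$ is saturated and its worst positive edge is $\{v,v^-\}$. Hence every deleted edge of value below 1 is dominated at an agent of $S$. Every edge of $J$ of value below 1 was dominated at an agent outside $S$, and it still is. So $x$ is stable for $c$, and $\mathcal R\subseteq\mathcal O(c)$.

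Conversely, let $c'$ be any extension with $\mathcal R\subseteq\mathcal O(c')$, and let $x'$ be a stable half-matching for $c'$. By Lemma 3.3, each $v\in S$ is saturated with worst positive edge $\{v,v^-\}$. Edges under the second rule are then dominated at neither end, and edges under the third rule are worse than the worst positive edge at one end. So $x'$ obeys all three rules. No edge of $J$ is dominated at an agent of $S$, so the restriction of $x'$ is stable in $J$. It therefore agrees with $x$ at $S$, and $c'_v=x'(v)=x(v)=c_v$ for all $v\in S$. ∎

**Theorem 3.6.** For every profile and every odd packing $\mathcal R$,
$$|\{c\in\mathcal C:\mathcal O(c)=\mathcal R\}|=|\{\text{choice maps }\varphi:\mathcal O(\varphi)=\mathcal R\}|.$$
Moreover, as polynomials in $\theta$,
$$\sum_{c\in\mathcal C}(1+\theta)^{f(c)}=\sum_{\text{odd packings }\mathcal R}\theta^{|\mathcal R|}\prod_{v\notin V(\mathcal R)}d_v. \tag{1}$$

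*Proof.* By Lemma 3.5, exactly $\prod_{v\notin V(\mathcal R)}d_v$ functions $c\in\mathcal C$ satisfy $\mathcal R\subseteq\mathcal O(c)$. The same number of choice maps satisfy $\mathcal R\subseteq\mathcal O(\varphi)$, since this condition prescribes $\varphi$ on $V(\mathcal R)$ and nowhere else. Both $\mathcal O(c)$ and $\mathcal O(\varphi)$ are always odd packings, so inclusion–exclusion gives the first claim. For (1), expand $(1+\theta)^{f(c)}=\sum_{\mathcal R\subseteq\mathcal O(c)}\theta^{|\mathcal R|}$ and exchange the sums. ∎

Setting $\theta=-1$ gives the first part of the following corollary. Lemmas 3.3 and 3.5 give the second.

**Corollary 3.7.** The number of solvable functions in $\mathcal C$ is
$$\sum_{\text{odd packings }\mathcal R}(-1)^{|\mathcal R|}\prod_{v\notin V(\mathcal R)}d_v .$$
Every capacity function is solvable if and only if the profile has no odd ring.

Chung's condition thus becomes necessary once all capacities are considered.

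### 3.3 The Number of Stable Matchings

Choice maps also count the stable matchings themselves.

**Theorem 3.8.** Let $s(c)$ be the number of stable matchings for $c$. For every profile,
$$\sum_{c\in\mathcal C}s(c)=\sum_{\varphi:\ \mathcal O(\varphi)=\varnothing}2^{|\mathcal E(\varphi)|}=\sum_{\text{packings }\mathcal R}(-1)^{|V(\mathcal R)|}\prod_{v\notin V(\mathcal R)}d_v. \tag{2}$$

*Proof.* Let $M$ be stable for $c\in\mathcal C$, and let $F$ be its set of full agents. Say that $u$ *accepts* a neighbour $v$ if $u\notin F$ or $u$ weakly prefers $v$ to its worst partner. Stability says that $M$ consists of exactly the mutually accepting pairs.

Reorder the list of each agent $v$ by moving the agents who accept $v$ to the front, keeping the order within both parts. Let $\varphi(v)$ be entry number $c_v$ of the new list. If $v\in F$, its partners are the first $c_v$ entries, so $\varphi(v)$ is its worst partner and accepts it. If $v\notin F$, then $v$ is matched to all agents who accept it, so there are fewer than $c_v$ of them and $\varphi(v)$ is not one. Hence, for every $v$,
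$$v\notin F\iff \varphi(v)\in F\ \text{ and }\ \varphi(\varphi(v))\succ_{\varphi(v)}v. \tag{3}$$

Conversely, let $(\varphi,F)$ satisfy (3). Declare that $u$ accepts $v$ if $u\notin F$ or $v\succeq_u\varphi(u)$. Let $M$ consist of the mutually accepting pairs, and let $c_v$ be the position of $\varphi(v)$ in the reordered list. By (3), $\varphi(v)$ accepts $v$ exactly when $v\in F$. So each $v\in F$ has $c_v$ partners, the worst being $\varphi(v)$, and each $v\notin F$ has fewer than $c_v$. Thus $M$ is stable for $c$, and the two constructions are mutually inverse.

It remains to count the solutions $F$ of (3) for a fixed $\varphi$. Whether $v\in F$ is determined by whether $\varphi(v)\in F$, so it suffices to solve (3) on each cycle of $\varphi$. If a cycle is not a ring, then the preference condition in (3) fails at some agent. This forces that agent into $F$ and leaves exactly one solution. On a ring, membership in $F$ must alternate, which gives two solutions for an even ring and none for an odd ring. This proves the first equality.

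The number of solutions is therefore $\prod_C(1+(-1)^{|C|})$, taken over the rings $C$ among the cycles of $\varphi$. Expanding the product and summing over $\varphi$ proves the second equality. ∎

In Section 2.1 the total is $81-12+1=70$. Of the 69 solvable functions, only $(2,2,2,2)$ has two stable matchings.

## 4 The Density of Solvable Capacity Functions

In this section the lists are complete, $d=n-1$, and $c$ is uniform on $\mathcal C=\{1,\dots,d\}^A$.

### 4.1 Arbitrary Preferences

**Theorem 4.1.** For every profile of complete lists and every integer $k\ge1$,
$$\mathbb E f(c)<\frac14,\qquad \Pr[f(c)\ge k]<\frac{1}{4^k\,k!},\qquad \mathbb E s(c)<\frac87 .$$
In particular, more than three quarters of the functions in $\mathcal C$ are solvable.

*Proof.* Let $R_L$ be the number of rings of length $L$. Three agents support at most one ring, so $R_3\le\binom n3<d^3/6$.

For longer rings, let $T$ be the 0–1 matrix, indexed by ordered pairs of distinct agents, whose ones are the entries $((u,v),(v,w))$ with $w\succ_v u$. Each ring gives $L$ closed walks, so $LR_L\le\operatorname{tr}T^L$. Grouping rows by their second agent and columns by their first makes $T$ block diagonal, with $\binom d2$ ones in each block. Hence its operator norm satisfies $\|T\|\le d/\sqrt2$.

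The matrix $T^2$ also has entries 0 and 1. It has $\sum_{(v,w)}\alpha_{vw}\beta_{vw}$ ones, where $\alpha_{vw}$ counts the agents that $v$ ranks below $w$, and $\beta_{vw}$ counts those that $w$ ranks above $v$. By the Cauchy–Schwarz inequality, its Frobenius norm satisfies
$$\|T^2\|_F^2\le n\sum_{i=0}^{d-1}i^2<\frac{d^4}{3}.$$
For $L\ge4$ we have $\operatorname{tr}T^L\le\|T^2\|_F^2\,\|T\|^{L-4}$. With $\rho=1/\sqrt2$, this gives $R_L/d^L<\frac43\rho^L/L$. Summing over $L$,
$$\lambda_{\rm odd}:=\sum_{L\text{ odd}}\frac{R_L}{d^L}<\frac16+\frac43\Big(\operatorname{artanh}\rho-\rho-\frac{\rho^3}3\Big)<0.242,$$
$$\lambda_{\rm even}:=\sum_{L\text{ even}}\frac{R_L}{d^L}<\frac43\Big(\frac{\ln2}2-\frac14\Big)<0.129.$$

By (1), $\mathbb E\binom{f(c)}k$ is the sum of $d^{-|V(\mathcal R)|}$ over the odd packings with $k$ rings. This is at most $\lambda_{\rm odd}^k/k!$, which gives the first two claims.

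By Theorem 3.8, $\mathbb Es(c)\le\mathbb E\,2^{|\mathcal E(\varphi)|}$ for a uniform choice map $\varphi$. The right side is the sum of $d^{-|V(\mathcal R)|}$ over packings of even rings, so it is at most $\exp(\lambda_{\rm even})<8/7$. ∎

There is little room to improve the constant $3/4$.

**Proposition 4.2.** For the circular profile and all sufficiently large $n$, fewer than $5/6$ of the functions in $\mathcal C$ are solvable.

*Proof.* Place the agents on a circle. A directed cycle is a ring exactly when every two consecutive steps, measured clockwise, have total length less than $n$. So any three agents support a ring. Any five agents support two, obtained by always stepping to the next of the five or always to the second next.

Let $Z$ count the rings of these kinds among the cycles of a uniform choice map. Write $(n)_m=n(n-1)\cdots(n-m+1)$, and put $b_3=1/3!$ and $b_5=2/5!$. The $k$-th factorial moment of $Z$ is
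$$\sum_{L_1,\dots,L_k\in\{3,5\}}\frac{(n)_{L_1+\dots+L_k}}{d^{L_1+\dots+L_k}}\prod_i b_{L_i}\ \longrightarrow\ \Big(\frac{11}{60}\Big)^k .$$
Thus $Z$ is asymptotically Poisson. By Theorem 3.6, the solvable fraction is at most $\Pr[Z=0]$, which tends to $\mathrm e^{-11/60}<5/6$. ∎

### 4.2 Random Preferences

**Theorem 4.3.** Choose all complete lists and all capacities in $\{1,\dots,n-1\}$ independently and uniformly. As $n\to\infty$, the number $f(c)$ converges in distribution to a Poisson variable with mean $(\ln3-1)/2$. Furthermore,
$$\Pr[c\text{ is solvable}]\to\sqrt{\mathrm e/3}\approx0.952,\qquad \mathbb Es(c)\to\tfrac23\mathrm e^{3/8}\approx0.970 .$$

*Proof.* A family of disjoint directed cycles, each of length at least 3 and together covering $m$ agents, is a packing with probability $2^{-m}$. By (1) and the exponential formula for permutations,
$$\mathbb E(1+\theta)^{f(c)}=\sum_{m\ge0}\frac{(n)_m}{d^m}\,2^{-m}\,[z^m]\exp\Big(\theta\sum_{L\ge3\text{ odd}}\frac{z^L}L\Big).$$
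The factors $(n)_m/d^m$ are at most 2 and tend to 1, and the power series converges absolutely at $z=\frac12$. By dominated convergence, the limit is $\exp(\theta(\ln3-1)/2)$ for every $\theta$. This gives the Poisson law, and $\theta=-1$ gives the probability of solvability. The same argument applied to (2) gives
$$\mathbb Es(c)\to\exp\Big(\sum_{L\ge3}\frac{(-1/2)^L}{L}\Big)=\tfrac23\mathrm e^{3/8}.\qquad∎$$

## 5 Perturbed Capacities

The uniform distribution describes the whole grid. We now show that capacity functions with many odd cycles are also rare locally, around any given capacity function. The profile is arbitrary again.

Let $\sigma\ge2$ be an integer. Random capacities are *$\sigma$-smooth* if they are independent and their distributions $g_v(k)=\Pr[c_v=k]$ on the positive integers satisfy
$$\mathrm e^{-1/\sigma}\le g_v(k+1)/g_v(k)\le\mathrm e^{1/\sigma}\qquad\text{for all }k\ge1.$$
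An example is the perturbation $g_v(k)\propto\exp(-|k-c^0_v|/\sigma)$ of an arbitrary capacity function $c^0$. Writing $g(c)=\prod_vg_v(c_v)$, we have
$$g(c')\ge\exp(-\|c'-c\|_1/\sigma)\,g(c). \tag{4}$$

**Theorem 5.1.** For every profile and all $\sigma$-smooth capacities,
$$\mathbb Ef(c)\le\frac n\sigma\,(1+\mathrm e^{12}\ln\sigma).$$
For $3\le\sigma\le n$, there are a profile of complete lists and $\sigma$-smooth capacities with $\mathbb Ef(c)=\Omega(n/\sigma)$.

For the upper bound, we encode an instance by a map that sends each agent to its worst partner. We then show that a cycle of this map either lies in a large component or can be broken in many ways of comparable probability.

### 5.1 Patterns

Append to each agent's list an infinite sequence of private *dummies*. A dummy has capacity 2 and lists only its owner, so it is never saturated. The word "agent" still refers to members of $A$.

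Draw a uniformly random priority order $\pi$ of $A$, independently of $c$. Put $\eta_v=5^{-k}$ if $v$ has the $k$-th highest priority. Any non-empty sum of distinct $\eta_v$ with signs $\pm1$ is non-zero, has absolute value below $\frac14$, and has the sign of its highest-priority term.

**Definition 5.2 (Pattern).** Let $t$ map each agent to an entry of its extended list. An agent $u$ *welcomes* $v$ if $v\succ_u t(u)$, and a dummy always welcomes its owner. We call $t$ a *pattern* if $t(v)$ welcomes $v$ for every agent $v$, and every cycle of $t$ has odd length.

Let $M_t$ be the set of pairs that welcome each other. The *pointer edges* $e_v=\{v,t(v)\}$ are distinct and lie outside $M_t$. We say that $t$ *fits* $(c,\pi)$ if there is a vector $x$ that equals 1 on $M_t$, lies in $(0,1)$ on the pointer edges, equals 0 elsewhere, and has $x(v)=c_v-\eta_v$ for all $v\in A$.

**Lemma 5.3.** Exactly one pattern fits each pair $(c,\pi)$, and its vector $x$ is unique.

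*Proof.* Use the capacities $c-\eta$ and keep only the first $c_v$ dummies of each $v$. A fitting pattern cannot point beyond these, because all dummies before $t(v)$ are joined to $v$ in $M_t$.

For existence, let $x$ be a stable fractional matching. Each agent has a dummy edge of value below 1, so each agent is saturated. Assign each edge with $0<x_e<1$ to an agent at which it is dominated. It is that agent's worst positive edge, so no agent receives two.

Consider a component of the graph formed by these fractional edges, containing $k\ge1$ agents. It has at most $k$ edges. If it contains a dummy, it is a tree with exactly $k$ edges. Otherwise it is not bipartite, since subtracting the loads on one side from those on the other would make a signed sum of the $\eta_v$ an integer. In this case it again has exactly $k$ edges, and its only cycle is odd.

So every agent $v$ receives an edge, which we call $\{v,t(v)\}$. Each agent strictly prefers all its other positive edges to this one. Hence $t(v)$ welcomes $v$, and all edges of value 1 lie in $M_t$. Edges of $M_t$ are dominated at neither end, so they have value 1. Thus $t$ is a fitting pattern.

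For uniqueness, let any pattern $t$ fit with vector $x$. The worst positive edge at $v$ is $e_v$, so $x$ determines $t$. Every edge outside $M_t$ is dominated at an agent who does not welcome the other end, so $x$ is stable. Suppose that there is a different stable fractional matching, and apply Lemma 3.4. No pointer edge $e_v$ is dominated at $t(v)$. Following $t$ from an agent of $X\cup Y$, we therefore alternate between $X$ and $Y$ forever. This is impossible, since we reach either an unsaturated dummy or an odd cycle. ∎

Let $W(t)$ be the probability that $t$ fits $(c,\pi)$, so that $\sum_tW(t)=1$. To compute $W(t)$, we associate a rooted forest with $t$. Its nodes are the agents and one *extra node* for each cycle of $t$. The parent of an agent on a cycle is that cycle's extra node. The parent of any other agent $v$ is $t(v)$, unless $t(v)$ is a dummy, in which case $v$ is a root.

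Let $D_p$ be the set of agents in the subtree of a node $p$. The *source* $\ell_p$ is $p$ itself if $p$ is the highest-priority agent of $D_p$. Otherwise it is the child whose subtree contains that agent. Given the relative orders within the children's subtrees, all interleavings in $D_p$ are equally likely. Hence, for fixed $t$ and uniform $\pi$, the sources are independent, with
$$P_t[\ell_p=u]=\frac{|D_u|}{|D_p|}\ \text{ for a child }u,\qquad P_t[\ell_p=p]=\frac1{|D_p|}\ \text{ for an agent }p. \tag{5}$$

For an agent $v$, put $\varepsilon_v=1$ if $\ell_v=v$, and $\varepsilon_v=1-\varepsilon_{\ell_v}$ otherwise. Given also a bit $h_C$ for each cycle $C$ of $t$, define a vector $\hat x$ as follows:

- it equals 1 on $M_t$, and it equals $\varepsilon_v$ on $e_v$ if $v$ is not on a cycle;
- on a cycle with $h_C=0$, it equals $\frac12$;
- on a cycle with $h_C=1$ whose extra node has source $v^*$, the two edges at $v^*$ get $\varepsilon_{v^*}$, and the values alternate between 0 and 1 along the rest of the cycle;
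- it equals 0 elsewhere.

Let $c(t,\ell,h)$ be the vector of loads $\hat x(v)$ of the agents.

**Lemma 5.4.** Let $t$ be a pattern.

(a) If $\pi$ has sources $\ell$, then the capacity functions $c$ for which $t$ fits $(c,\pi)$ are exactly the vectors $c(t,\ell,h)$. These are distinct for distinct $h$.

(b) For each such $c$, the number $f(c)$ is at most the number of cycles of $t$.

(c) Changing one source changes $c(t,\ell,h)$ by at most 2 in the norm $\|\cdot\|_1$.

*Proof.* (a) We must find all values in $(0,1)$ for the pointer edges such that $x(v)\equiv-\eta_v\pmod 1$ for every agent $v$. Put
$$r_v=-\sum_{u\in D_v}(-1)^{\operatorname{dist}(u,v)}\eta_u,\qquad\text{so that}\qquad r_v+\sum_{u\text{ child of }v}r_u=-\eta_v .$$
We have $r_v<0$ exactly when the highest-priority agent of $D_v$ is at even distance from $v$ in the forest, that is, when $\varepsilon_v=1$. Working up from the leaves, the congruences force $x_{e_v}=\varepsilon_v+r_v$ for every $v$ not on a cycle.

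On a cycle $C$, they require the two cycle edges at each agent $v$ to sum to $r_v$ modulo 1. As $C$ is odd, the corresponding real system has a unique solution $\xi_e=\frac12\sum_{v\in C}\pm r_v$. Here the sign of $r_v$ is positive on the two edges at $v$ and alternates along the cycle. Modulo 1, the solutions are $\xi+\frac12$ and $\xi$. Their representatives in $(0,1)$ are $\frac12+\xi_e$ and $\mathbf 1[\xi_e<0]+\xi_e$, and the sign of $\xi_e$ is that of its term $\pm r_{v^*}$. These are the cases $h_C=0$ and $h_C=1$.

In every case $x(v)=\hat x(v)-\eta_v$, where $\hat x(v)$ is an integer. It is positive because $x(v)>0$. Distinctness follows from the uniqueness of $x$ in Lemma 5.3.

(b) Suppose that an edge between two agents has $\hat x_e<1$. It lies outside $M_t$, so some end $v$ weakly prefers $t(v)$ to the other end. Then $v$ uses no dummies, and $e$ is dominated at $v$. Deleting the dummies therefore turns $\hat x$ into a stable half-matching for $c$. Its edges of value $\frac12$ lie on cycles of $t$.

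(c) The cycle edges contribute 1 to the load of each agent on a cycle, except that they contribute $2\varepsilon_{v^*}$ at $v^*$ when $h_C=1$. Changing the source of an extra node thus changes at most two loads, each by 1.

Changing the source of an agent $v_0$ either has no effect or flips $\varepsilon$ along a chain of agents $v_0,\dots,v_k$, each of which is the source of the next. If $v_0$ is on a cycle, only its own load changes, by at most 2. Otherwise its load changes by 1. Since $\varepsilon_{v_{i-1}}+\varepsilon_{v_i}=1$, at most one further load changes, also by 1. It is the load of $v_k$ if $v_k$ is on a cycle, and that of $t(v_k)$ otherwise. ∎

By part (a),
$$W(t)=\sum_\ell P_t(\ell)\,G_t(\ell),\qquad\text{where }G_t(\ell)=\sum_hg(c(t,\ell,h)). \tag{6}$$

### 5.2 Breaking a Cycle

Let $C$ be a cycle of a pattern $t$, and let $B$ be the set of agents in its tree of the forest. Call $C$ *small* if $|B|\le\sigma$.

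For an agent $w$ on a small cycle, consider the first $2\sigma$ entries after $t(w)$ in the extended list of $w$ that welcome $w$. At least $\sigma$ of them lie outside $B$, and we call these the *exits* of $w$. For an exit $z$, let $t'$ agree with $t$ except that $t'(w)=z$. Then $t'$ is a pattern: $z$ welcomes $w$, the agent $w$ welcomes everyone it welcomed before, and the cycles of $t'$ are those of $t$ other than $C$.

**Lemma 5.5.** In this situation, $W(t')\ge\mathrm e^{-12}\,W(t)$.

*Proof.* In the forest of $t'$, the set $B$ forms a subtree rooted at $w$, which hangs from $z$ if $z$ is an agent. Let $z_1=z,z_2,\dots,z_m$ be the path from $z$ to its root, with $m=0$ if $z$ is a dummy. Call a node *free* if it lies in $B$, is the extra node of $C$, or is some $z_i$ with $i\le\sigma$. All other nodes have the same children in both forests.

We first compare the capacities. Let source vectors $\ell$ for $t$ and $\ell'$ for $t'$ agree at all non-free nodes, and let $h'$ be $h$ without the bit $h_C$. Change $\ell'$ to agree with $\ell$ at the free nodes $z_i$. By Lemma 5.4(c), this moves $c(t',\ell',h')$ by at most $2\sigma$. Afterwards $w$ is not the source of $z$, so the values $\varepsilon_v$ agree outside $B$.

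The two vectors $\hat x$ can now differ only on the pointer edges of $B\setminus\{w\}$, on $\{w,t(w)\}$, and on the edges from $w$ to the $2\sigma$ entries considered above. These are at most $3\sigma$ edges, so they account for a further distance of at most $6\sigma$. Hence $\|c(t',\ell',h')-c(t,\ell,h)\|_1\le8\sigma$ for the original $\ell'$. Each $h'$ comes from two choices of $h$, so (4) gives
$$G_{t'}(\ell')\ge\tfrac12\mathrm e^{-8}\,G_t(\ell). \tag{7}$$

We next compare the probabilities of the sources. Among the non-free nodes, they differ only at the $z_i$ with $i>\sigma$. Let $n_i=|D_{z_i}|$ in the forest of $t$. In that of $t'$, this size is $n_i+|B|$. By (5), the probability of the source $\ell_{z_i}=z_{i-1}$ does not decrease. The probability of any other source at $z_i$ is multiplied by $n_i/(n_i+|B|)\ge\exp(-\sigma/n_i)$. Averaging (7) over the free sources on both sides and using (6), we obtain
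$$W(t')\ge\tfrac12\mathrm e^{-8}\,W(t)\;\mathbb E_Q\exp\Big(-\sum_{i>\sigma}\frac\sigma{n_i}\,\mathbf 1[\ell_{z_i}\ne z_{i-1}]\Big),$$
where $Q$ is the distribution $Q(\ell)=P_t(\ell)G_t(\ell)/W(t)$.

If $m\le\sigma$, the sum is empty and we are done. Otherwise $n_\sigma\ge\sigma$. By Lemma 5.4(c) and (4), changing one source changes $G_t$ by a factor of at most $\mathrm e^{2/\sigma}\le\mathrm e$. Conditioning on all other sources therefore gives
$$Q[\ell_{z_i}\ne z_{i-1}]\le\mathrm e\,\frac{n_i-n_{i-1}}{n_i}.$$
So the expectation of the sum is at most
$$\mathrm e\,\sigma\sum_{i>\sigma}\frac{n_i-n_{i-1}}{n_i^2}\le\mathrm e\,\sigma\sum_{i>\sigma}\Big(\frac1{n_{i-1}}-\frac1{n_i}\Big)\le\mathrm e .$$
Jensen's inequality yields $W(t')\ge\frac12\mathrm e^{-8-\mathrm e}\,W(t)\ge\mathrm e^{-12}\,W(t)$. ∎

### 5.3 Proof of Theorem 5.1

Let $N_L(t)$ be the number of small cycles of length $L$ in $t$. Fix $L$, and consider the triples $(t,w,z)$ in which $w$ lies on such a cycle and $z$ is an exit of $w$. Each pattern $t$ occurs in at least $\sigma LN_L(t)$ triples.

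A triple can be recovered from $t'$ and the agent $v=t(w)$. Indeed, following $t'$ for $L-1$ steps from $v$ leads to $w$, which determines $z$ and $t$. So each $t'$ arises from at most $n$ triples, and Lemma 5.5 gives
$$\mathrm e^{-12}\,\sigma L\sum_tW(t)N_L(t)\le n\sum_{t'}W(t')=n.$$
Every pattern has at most $n/\sigma$ cycles that are not small, because their trees are disjoint. By Lemma 5.4(b),
$$\mathbb Ef(c)\le\frac n\sigma+\sum_{L=3}^{\sigma}\frac{\mathrm e^{12}\,n}{\sigma L}\le\frac n\sigma\,(1+\mathrm e^{12}\ln\sigma).$$

For the lower bound, form $\lfloor n/\sigma\rfloor$ blocks of $\sigma$ agents. Each agent in a block ranks its own block first, in circular order, and the lists are completed arbitrarily. Take $g_v(k)=(1-q)q^{k-1}$ with $q=\mathrm e^{-1/\sigma}$. Then $g_v(k)\ge1/(2\mathrm e\sigma)$ for all $k\le\sigma$.

Any three agents of a block form a ring. By Lemma 3.5, whatever the other capacities are, some three values of at most $\sigma$ make this ring an odd cycle. Therefore
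$$\mathbb Ef(c)\ge\Big\lfloor\frac n\sigma\Big\rfloor\binom\sigma3(2\mathrm e\sigma)^{-3}=\Omega(n/\sigma).\qquad∎$$

## 6 Conclusion and Future Directions

We asked how many capacity functions of a preference profile are solvable and how far the others are from solvability. On the full grid, both questions reduce exactly to counting rings in choice maps. The table summarises the quantitative results. For complete lists, $f$ is both the minimal aggregate modification and the minimum number of blocking entries.

| Preferences | Capacities | Probability of solvability | Mean of $f$ | Mean number of stable matchings |
|---|---|---|---|---|
| any complete lists | uniform on $\mathcal C$ | $>3/4$ | $<1/4$ | $<8/7$ |
| uniform complete lists, $n\to\infty$ | uniform on $\mathcal C$ | $\sqrt{\mathrm e/3}$ | $(\ln3-1)/2$ | $\frac23\mathrm e^{3/8}$ |
| any lists | $\sigma$-smooth | – | $O(n\log\sigma/\sigma)$ | – |

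### 6.1 Limitations

For complete lists, a typical member of $\mathcal C$ has large and unequal capacities, so Section 4 does not describe markets with one small common capacity. Theorem 5.1 covers capacities at any scale, but its constant is large and we have not optimised it. It also excludes distributions with bounded support. The exact formulas can have exponentially many terms.

### 6.2 Future Research Directions

For large $n$, the smallest solvable fraction over complete profiles lies between $3/4$ and $5/6$. It would be interesting to know whether the circular profile attains it. Theorem 3.6 implies that there is a bijection between capacity functions and choice maps that preserves odd cycles, and we do not know whether one can be computed in polynomial time. Finally, the logarithmic gap in Theorem 5.1 remains open.
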